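# The Price of Offset-free MPC: Tube Size versus Controller Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust offset-free control must cancel a disturbance with known frequencies while confining the effect of a second, bounded disturbance to a small tube. We quantify this conflict for square, controllable linear plants with measured state and no zeros on the unit circle. Let $r$ frequencies be drawn independently from a bounded density. We prove that the smallest error tube of a linear time-invariant offset-free controller of order $\exp(Rr)$ converges almost surely to the value of an explicit convex program. This value is finite for $R>0$ and diverges as $R\to0$. A bounded tube therefore needs exponential order, although the internal model principle asks only for linear order. Arbitrary nonlinear controllers need exponentially many measurements. For every disturbance model of degree $n_p$ with roots on the unit circle, we construct a controller of order $O(n_p)$ with tube size $O(\sqrt{n_p})$. At this order, the bound is optimal in the worst case up to a logarithm. For simple roots and convex constraints, we embed these controllers in a Model Predictive Control scheme that, if initially feasible, stays feasible and tracks the optimal reachable output.

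## I. Introduction

Model Predictive Control (MPC) meets hard constraints under uncertainty by planning with a safety margin. In tube MPC, this margin is a robust positively invariant (RPI) set of an auxiliary linear feedback [3], [4]. Disturbances such as constants and sinusoids should moreover leave no offset. By the internal model principle [5], a linear controller achieves this with one copy of the disturbance model per output. Offset-free MPC places these copies in an observer [6] or, as in Internal Model MPC (IMMPC), in the prediction model [2].

Brändle and Allgöwer [1] recently treated both kinds of disturbance in one scheme. Measurements do not reveal which part of the disturbance follows the model, so they compute their RPI-set for an enlarged disturbance set. The enlargement depends on the model and can be arbitrarily large. This raises the question of how large the tube of an offset-free controller has to be.

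Without an internal model, minimizing the tube is the $\ell_1$ control problem [7], whose exact solutions can have high order [8]. The loss of performance caused by a regulation constraint has been studied for controllers of unrestricted order [9], [10]. In analysis, minimal $\ell_1$ norms under prescribed zeros arise in Schäffer's problem [11]–[15], again without an order restriction. Bounds on power sums [16], [17] give lower bounds for filters of limited length. They do not apply to a recursive filter, whose memory can be arbitrarily long. To our knowledge, these works leave open whether a slowly tuned controller of moderate order can have a small tube.

In this work, we show that for random frequencies it cannot, and we find the exact trade-off. The plant is square and controllable, its state is measured, and it has no zeros on the unit circle. Let $r$ frequencies be drawn independently from a bounded density. Theorem 9 shows that the smallest error tube of a linear time-invariant offset-free controller of order $\exp(Rr)$ tends almost surely to

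$$\inf_E\ \max_i\sum_l\big(\|E_{il}\|_1+\|E_{il}\|_R\big).$$

Here $E$ ranges over the stable closed loops, with no regulation constraint. The first term is the classical $\ell_1$ cost. The second is an explicit Orlicz norm of the frequency response, and it is the price of offset-free control. The value diverges as $R\to0$, however narrow the frequency band. A scalar version of the formula limits every causal controller that has seen $\exp(Rr)$ samples. We add upper bounds for every model with roots on the unit circle (Theorem 4), a non-asymptotic lower bound for uniform frequencies (Theorem 6), and an MPC for simple roots (Theorem 10).

Several tools are borrowed. The $\sqrt{n_p}$ estimate for a scalar filter is Schäffer's [11], in the form of [13], [14]. Taking powers of a signal is standard in power sum theory [17], and random power sums serve as certificates in Bourgain's argument in [12]. Our counting arguments adapt ideas from list decoding [18], [19]. Exponential rank bounds of a related kind are known for operators on $L_1$ [20]. The Cramér transform governs convex hulls of independent random points [21], whereas our points lie on a single orbit.

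*Notation.* We write $|\cdot|$ for the maximum norm and its induced matrix norm. A filter is a series $q(z)=\sum_kq_kz^{-k}$ with real coefficients and $\|q\|_1=\sum_k|q_k|<\infty$. It is causal ($k\ge0$) unless called two-sided. We put $\hat q(\omega)=q(\mathrm e^{\mathrm i\omega})$. The rank of $q$ is the rank of the Hankel matrix $(q_{s+j})_{s,j\ge0}$. For a matrix filter, $\|E\|_1=\max_i\sum_l\|E_{il}\|_1$ is the peak-to-peak gain. We use $\oplus$ and $\ominus$ for set addition and Pontryagin difference. The letter $c$ denotes constants that depend only on the plant.

## II. Setup

For $t\ge0$, consider

$$x(t)=Ax(t-1)+Bu(t-1)+d_x(t),\qquad e(t)=Cx(t)+d_e(t)\tag{1}$$

with $x(t)\in\mathbb R^n$ and $u(t),e(t)\in\mathbb R^m$. This is the plant of [1] with the time index of $d_x$ shifted. The signals $x$ and $e$ are measured, and $x(-1)$ and $u(-1)$ are known. Hence $d=(d_x,d_e)$ is known up to the current time. Throughout, $(A,B)$ is controllable and $(A,B,C)$ has no invariant zero on the unit circle.

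The disturbance splits as $d=v+w$, and neither part is known. The first part follows a known real model

$$p(z)=\prod_{j=1}^{n_p}(1-\zeta_jz^{-1}),\qquad|\zeta_j|=1,\quad n_p\ge1.\tag{2}$$

That is, each component of $v$ lies in the space $\mathcal M$ of real sequences on $\mathbb Z$ annihilated by $p$. Repeated roots, and thus ramps, are allowed. The second part satisfies $w(t)\in\mathbb W=[-1,1]^{n+m}$. Any centered box takes this form after scaling $x$ and $e$.

**Definition 1.** A linear controller of order $N$ is a time-invariant linear system with $N$ states, input $(x,e)$ and output $u$. It is *offset-free* if the closed-loop matrix is Schur and $e(t)\to0$ for $w=0$ and every $v$. Let $E$ be the closed-loop filter from $d$ to $e$. We set

$$g(p,N)=\inf\{\|E\|_1:\text{ the controller is offset-free and has order at most }N\},$$

and we let $g_0$ be the infimum of $\|E\|_1$ over all stabilizing linear controllers.

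The number $\|E\|_1$ is the half-width of the error tube generated by the minimal RPI-set. For arbitrary controllers, the relevant quantity will be

$$\gamma(p,T)=\min\{\|q\|_1:\ q_0=1,\ \deg q\le T,\ p\text{ divides }q\},\qquad T\ge n_p.$$

Since such a $q$ has a zero on the unit circle, $\gamma(p,T)\ge2$.

To describe typical models, let $\mu$ be a probability distribution on $(0,\pi)$ with bounded density. Draw $\omega_1,\omega_2,\dots$ independently from $\mu$ and put

$$p_r(z)=\prod_{j=1}^r(1-2\cos\omega_j\,z^{-1}+z^{-2}).$$

## III. Tubes and MPC

Section III-A parametrizes the closed loops, and Section III-B constructs controllers for every model. Sections III-C and III-D contain the lower bounds and the exact trade-off. Section III-E gives the MPC.

### A. Model

Fix $K$ such that $A+BK$ is nilpotent, and define

$$P=(I-z^{-1}(A+BK))^{-1},\qquad G=z^{-1}CPB,\qquad E^0=[\,CP\ \ I\,].$$

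These are polynomials in $z^{-1}$ of degree at most $n$. Feedback preserves invariant zeros, so $G$ is invertible on the unit circle. Thus $G^{-1}$ and $Y=-G^{-1}E^0$ are two-sided filters with exponentially decaying coefficients.

**Lemma 1.** For each stabilizing linear controller of order $N$, there is a filter $Q$ such that the closed-loop filters from $d$ to $x$, $u$ and $e$ are

$$\Phi_x=P([\,I\ \ 0\,]+z^{-1}BQ),\qquad\Phi_u=K\Phi_x+Q,\qquad E=E^0+GQ=G(Q-Y).\tag{3}$$

Every entry of $E$ has rank at most $N+n+1$. The controller is offset-free if and only if $E$ vanishes at the roots of $p$, counted with multiplicity. Conversely, every rational filter $Q$ of McMillan degree $N'$ is realized by a stabilizing controller of order $N'+n$.

*Proof.* Put $Q=\Phi_u-K\Phi_x$ and insert it into (1) to get (3). The closed loop has a realization whose state consists of $Ax(t-1)+Bu(t-1)$ and the controller state. This bounds the rank. For $w=0$, the error is a transient plus the steady-state response of $E$ to $v$. That response has components in $\mathcal M$, so it tends to zero only if it is zero. This gives the criterion. For the converse, store $Ax(t-1)+Bu(t-1)$, recover $d$ from (1), and apply $u=Kx+Qd$. ∎

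Write $\Phi=(\Phi_x,\Phi_u)$. The constant coefficient of $E$ is always $[\,C\ \ I\,]$, so $\|E\|_1\ge1$. With $Q=G^{-1}(E-E^0)$, we obtain

$$\|E\|_1\le|C|\,\|\Phi_x\|_1+1,\qquad\|\Phi\|_1\le c\|E\|_1.\tag{4}$$

Bounds on the error tube therefore transfer to the constraint tightening. The next lemma does the same job without assuming linearity.

**Lemma 2.** Fix any causal controller, a time $T\ge n_p$, and $\gamma=\gamma(p,T)$. Let $(x^\circ,e^\circ)$ be the run with $v=v^\circ$ and $w=0$. For each $b=(b_x,b_e)\in\mathbb W$, some admissible $(v,w)$ produces the same measurements before time $T$ and

$$x(T)=x^\circ(T)+\gamma b_x,\qquad e(T)=e^\circ(T)+\gamma[\,C\ \ I\,]b.$$

*Proof.* The polynomial $p$ divides $q$ if and only if $\sum_kq_k\nu(T-k)=0$ for all $\nu\in\mathcal M$. By linear programming duality, some $\nu\in\mathcal M$ satisfies $|\nu(t)|\le1$ for $0\le t<T$ and $\nu(T)=\gamma-1$. Take $v=v^\circ+\nu b$, $w(t)=-\nu(t)b$ for $t<T$, and $w(T)=b$. Then $d=v^\circ$ before time $T$, so the inputs agree, and $d(T)=v^\circ(T)+\gamma b$. ∎

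The worst-case error at time $T$ is thus at least $\gamma\,|[\,C\ \ I\,]|$. Moreover, suppose the controller guarantees $x(T)\in\mathbb X$ for all disturbances consistent with its measurements. Then it must keep $x^\circ(T)\in\mathbb X\ominus\gamma[-1,1]^n$, even though $w=0$ in that run.

### B. Stabilizing Controller

Our designs use a notch filter whose pole radius depends only on the degree of the model.

**Lemma 3.** Let $\tilde p$ be of the form (2) with degree $D$. Put $\rho=D/(D+1)$ and $f(z)=\tilde p(z)/\tilde p(z/\rho)$, and write $1/f=\sum_{k\ge0}b_kz^{-k}$ for $|z|>1$.

i) $\|f\|_1\le1+\sqrt{(\mathrm e-1)D}$ and $\sum_{j\le k}|b_j|\le\mathrm e^{2\sqrt k}$.

ii) Suppose $\tilde p$ annihilates $\nu$, and $|\nu|\le1$ on a set $J$ of $T\ge64(D+1)^2$ consecutive integers. Then $|\nu|\le\sqrt{2D}\,\mathrm e^{2\sqrt{k-1}}$ at distance $k\ge1$ from $J$.

*Proof.* i) On $|z|=\sqrt\rho$, each of the $D$ factors of $f$ has modulus $\rho^{-1/2}$. Parseval's identity gives

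$$\sum_kf_k^2\rho^{-k}=\rho^{-D}\le\mathrm e.\tag{5}$$

Since $f_0=1$ and $\sum_{k\ge1}\rho^k=D$, the Cauchy–Schwarz inequality proves the first bound. For $0<\lambda<1$, expanding each factor of $1/f$ gives

$$\sum_j|b_j|\lambda^j\le\Big(1+\frac{(1-\rho)\lambda}{1-\lambda}\Big)^D\le\exp\frac{\lambda}{1-\lambda}.$$

The choice $\lambda=\exp(-1/\sqrt k)$ proves the second bound for $k\ge1$, and $b_0=1$.

ii) We may take $J=\{1-T,\dots,0\}$. Since $\nu$ grows at most polynomially, $S=\sup_t|\nu(t)|\exp(-2\sqrt{\operatorname{dist}(t,J)})$ is finite and $f$ annihilates $\nu$. Put $a=\sqrt{(\mathrm e-1)D}>1$. For $t\ge1$,

$$\Big|\sum_{j<t}f_j\nu(t-j)\Big|=\Big|\sum_{j\ge t}f_j\nu(t-j)\Big|\le a+S\sum_{j>T}|f_j|\mathrm e^{2\sqrt j}\le a+\frac S{100}.$$

The last step uses $|f_j|\le\sqrt{\mathrm e}\exp(-j/(2D+2))$, which follows from (5), and $2\sqrt j\le j/(4D+4)$ for $j>T$. Convolving with $1/f$ yields $|\nu(k)|\le\mathrm e^{2\sqrt{k-1}}(a+S/100)$ for $k\ge1$. Time reversal gives the same bound to the left of $J$. Hence $S\le a+S/100$, and so $a+S/100\le a/0.99\le\sqrt{2D}$. ∎

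**Theorem 4.** For every $p$ of the form (2), the following holds:

i) $g(p,\,mn_p+c)\le c\sqrt{n_p}$.

ii) For an integer $s\ge1$, put $D=\binom{n_p+s-1}{s}$, $T=64(D+1)^2$ and $\kappa=(2D)^{1/(2s)}$. Then $\gamma(p,T)\le1+\kappa$ and $g(p,\,mT+n)\le c\kappa$.

*Proof.* i) Apply Lemma 3 to $p$. Expand $Y/f$ in a thin annulus just outside the unit circle, and let $Z$ be the part with positive powers of $z$. Then

$$\|Z\|_1\le\sum_{k\ge1}|Y_{-k}|\,\mathrm e^{2\sqrt k}\le c.$$

Set $Q=Y-fZ=f\,(Y/f-Z)$. The first expression is analytic near the unit circle, and the second contains no positive powers of $z$. So $Q$ is a causal filter. By (3), $E=fH$ with $H=-GZ$, and $\|E\|_1\le c\sqrt{n_p}$.

The series $H=E/f$ has no positive powers, and $-GZ$ has no powers below $z^{1-n}$. Hence $H$ is a polynomial in $z^{-1}$ of degree less than $n$. Therefore $E$ vanishes at the roots of $p$ with multiplicity, and $Q=G^{-1}(fH-E^0)$ has McMillan degree at most $mn_p+c$. Lemma 1 finishes the proof.

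ii) For $\nu\in\mathcal M$, the sequence $\nu^s$ is generated by the $s$-th symmetric power of the companion matrix of $p$. That matrix has size $D$ and unimodular eigenvalues. Apply Lemma 3 ii) to $\nu^s$. If $|\nu|\le1$ on $T$ consecutive integers, then $|\nu|\le\kappa\,\mathrm e^{2\sqrt{k-1}}$ at distance $k$ from them. The case $k=1$, with the duality used in Lemma 2, bounds $\gamma$.

For each entry of $Y$, the same estimate gives

$$\Big|\sum_k(Y_k)_{il}\,\nu(-k)\Big|\le c\kappa\max_{0\le k<T}|\nu(-k)|,\qquad\nu\in\mathcal M.$$

By the Hahn–Banach theorem, this functional is represented by a polynomial $Q_{il}$ of degree less than $T$ with $\|Q_{il}\|_1\le c\kappa$. Since $\mathcal M$ is shift-invariant, $Q_{il}-Y_{il}$ annihilates $\mathcal M$. Now apply Lemma 1. ∎

No separation of the frequencies is needed. The choice $s=n_p$ gives $\kappa\le2$ and $T\le64\cdot16^{n_p}$. Thus exponential order always suffices for a tube whose size is bounded independently of $p$.

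### C. RPI-set

We now bound the minimal RPI-set from below. The key observation is that a filter of low rank cannot concentrate on a sparse set of lags, however slowly it decays.

**Lemma 5.** Suppose $\mathcal K\subseteq\{M,M+1,\dots\}$ has at most $L$ elements among any $M$ consecutive integers. Then every filter $q$ of rank at most $N$ satisfies

$$\sum_{k\in\mathcal K}|q_k|\le\frac{NL}M\|q\|_1.$$

*Proof.* For $0\le s<M$ and $j\ge0$, define $\mathsf H_{sj}=q_{s+j}$ and $\mathsf S_{js}=\operatorname{sign}(q_{s+j})\mathbf 1_{\mathcal K}(s+j)$. The absolute row sums of these matrices are at most $\|q\|_1$ and $L$, respectively. So the $M\times M$ matrix $\mathsf{HS}$ has at most $N$ nonzero eigenvalues, each of modulus at most $L\|q\|_1$. Its trace equals $M\sum_{k\in\mathcal K}|q_k|$. ∎

**Theorem 6.** Let $\mu$ be uniform and $N\ge2r$. With probability at least $1-r^{-4}$,

$$\min\{g(p_r,N),\,\gamma(p_r,N)\}\ge\frac1{10}\sqrt{\frac r{\log\big(2r^2(N+n+1)\big)}}.$$

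*Proof.* Put $M=r^2(N+n+1)$, $\beta=\sqrt{\log(2M)/r}$ and $\nu(k)=\frac1r\sum_j\cos k\omega_j$. Consider the filters $a$ with exactly $r$ nonzero coefficients, each equal to $\pm1/r$ and located at a lag below $M$. Let

$$\Theta=\max_a\frac1r\sum_j|\hat a(\omega_j)|.$$

For a finite class of bounded real functions $\psi$ and independent random signs $\epsilon_j$, symmetrization and contraction [22] give

$$\mathbb E\max_\psi\frac1r\sum_j\big(|\psi(\omega_j)|-\mathbb E|\psi|\big)\le2\,\mathbb E\max_\psi\frac1r\sum_j\epsilon_j\psi(\omega_j).$$

Take $\psi=\operatorname{Re}\hat a$. Since $\|a\|_1=1$, the right side is at most $2\,\mathbb E\max_{k<M}|\frac1r\sum_j\epsilon_j\cos k\omega_j|\le2\sqrt2\beta$. The imaginary part obeys the same bound. Parseval's identity gives $\mathbb E(|\operatorname{Re}\hat a|+|\operatorname{Im}\hat a|)\le\sqrt{2/r}$, so $\mathbb E\Theta\le5\sqrt2\beta$.

Changing one $\omega_j$ changes $\Theta$ by at most $1/r$. By the bounded differences inequality [22], $\Theta>9\beta$ has probability at most $(2M)^{-2}$. By Hoeffding's inequality, so does $\max_{1\le k\le M}|\nu(k)|>9\beta$. Assume that neither event occurs.

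The set $\mathcal K=\{k\ge1:|\nu(k)|>9\beta\}$ then lies beyond $M$. Suppose it had $r$ elements in a window $[t,t+M)$. Giving $a$ the signs of $\nu$ at these elements would yield

$$9\beta<\sum_ka_k\nu(t+k)=\frac1r\sum_j\operatorname{Re}\big(\mathrm e^{-\mathrm it\omega_j}\hat a(\omega_j)\big)\le\Theta,$$

a contradiction. So Lemma 5 applies with $L=r$. Let $q$ have rank at most $N+n+1$, with $q_0=1$ and $\hat q(\omega_j)=0$ for all $j\le r$. Then

$$1=-\sum_{k\ge1}q_k\nu(k)\le(9\beta+1/r)\|q\|_1\le10\beta\|q\|_1.$$

This applies to the polynomials that define $\gamma$. By Lemma 1, it also applies to the entry of $E$ from the first component of $d_e$ to the first component of $e$. ∎

Hence no controller of polynomial order improves Theorem 4 i) by more than a factor $O(\sqrt{\log n_p})$ in the worst case. This includes the auxiliary controller of [1], with any gains.

### D. Exact Trade-off

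Let $\langle\cdot\rangle$ denote the average over an angle $\varphi\in[0,2\pi]$, and define

$$\Lambda(s)=\log\langle\mathrm e^{s\cos\varphi}\rangle,\qquad\Lambda^*(a)=\sup_{s\ge0}\,(as-\Lambda(s)).$$

Thus $\Lambda=\log I_0$, where $I_0$ is the modified Bessel function. The derivative $\Lambda'$ increases from $0$ to $1$ on $[0,\infty)$. The convex function $\Lambda^*$ increases from $0$ to $\infty$ on $[0,1)$ and is infinite on $[1,\infty)$. Since $\Lambda(s)\le s^2/4$, we have $\Lambda^*(a)\ge a^2$.

For $R>0$, let $a_R$ solve $\Lambda^*(a_R)=R$, and define the Orlicz norm

$$\|q\|_R=\inf\Big\{b>0:\int\Lambda^*(|\hat q|/b)\,d\mu\le R\Big\}.$$

A subscript $R$ or $R'$ always refers to this norm. Monotonicity and convexity give

$$\|q\|_R\le\|q\|_1/a_R,\qquad\|q\|_R\le\|q\|_{R'}\le(R/R')\|q\|_R\quad\text{for }0<R'<R.\tag{6}$$

For a bounded function $y:[0,\pi]\to\mathbb C$, the next two proofs use

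$$F(\omega,\varphi)=\exp\big(\operatorname{Re}(\overline{y(\omega)}\mathrm e^{-\mathrm i\varphi})-\Lambda(|y(\omega)|)\big).$$

With $\eta=\Lambda'(|y|)\,y/|y|$, read as zero where $y=0$, direct calculation gives

$$\langle F\rangle=1,\qquad\langle F\mathrm e^{-\mathrm i\varphi}\rangle=\eta,\qquad\langle F\log F\rangle=\Lambda^*(|\eta|).\tag{7}$$

**Lemma 7.** Fix $R>0$. Almost surely, the following holds along every subsequence of $r$. Suppose the filters $q^r$ are bounded in $\|\cdot\|_1$, have rank at most $2\mathrm e^{Rr}$, satisfy $\hat q^r(\omega_j)=0$ for $j\le r$, and converge coefficientwise to $q$. Then

$$\liminf_r\|q^r\|_1\ge\|q\|_1+\|q\|_R.$$

*Proof. Step 1: a test signal is rarely large.* Fix a continuous $y$ and $\varepsilon>0$. Put $h=R+\int\Lambda(|y|)\,d\mu$ and $M=\lceil\mathrm e^{(R+\varepsilon)r}\rceil$. For $\theta\in\mathbb R^r$, let

$$\nu_\theta(k)=\frac1r\sum_j\operatorname{Re}\big(\overline{y(\omega_j)}\mathrm e^{-\mathrm i(\theta_j+k\omega_j)}\big),\qquad\Pi_\theta(k)=\prod_jF(\omega_j,\theta_j+k\omega_j).$$

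Call $k$ *large for $\theta$* if $\Pi_\theta(k)>\mathrm e^{(R+3\varepsilon)r}$. We have $\log\Pi_\theta(k)=r\nu_\theta(k)-\sum_j\Lambda(|y(\omega_j)|)$. By the strong law of large numbers, for all sufficiently large $r$ and all $\theta,k$,

$$\nu_\theta(k)>h+4\varepsilon\quad\Longrightarrow\quad k\text{ is large for }\theta.\tag{8}$$

Call integers $k_1,\dots,k_\ell$ *$\Delta$-independent* if $|\sum_is_ik_i|>\Delta$ for every nonzero $s\in\{-\Delta,\dots,\Delta\}^\ell$. For each $\ell$, there is an integer $\Delta_\ell\ge1$ such that all $\Delta_\ell$-independent tuples satisfy

$$\int\prod_{i=1}^\ell F(\omega,\vartheta+k_i\omega)\,d\mu(\omega)\le\mathrm e^\varepsilon\quad\text{for all }\vartheta\in\mathbb R.\tag{9}$$

To see this, approximate $\prod_iF(\omega,\varphi_i)$ uniformly by a Fejér mean in $(\varphi_1,\dots,\varphi_\ell)$. Its constant term is $1$. Each of the finitely many other terms contributes, up to a phase, a Fourier coefficient of a fixed integrable function at frequency $\sum_is_ik_i$. By the Riemann–Lebesgue lemma, these contributions are small once $\Delta_\ell$ is large.

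Fix $\theta$. By (9), independence of the $\omega_j$, and Markov's inequality, the probability that $[0,M]$ contains a $\Delta_\ell$-independent $\ell$-tuple of lags large for $\theta$ is at most

$$(M+1)^\ell\,\mathrm e^{\varepsilon r-\ell(R+3\varepsilon)r}\le3^\ell\mathrm e^{-(2\ell-1)\varepsilon r}.\tag{10}$$

We use (10) twice to control

$$\mathcal K=\{k>\Delta_1:|\nu_0(k)|>h+5\varepsilon\}.$$

First take $\ell=1$, with $\theta=0$ and $\theta=(\pi,\dots,\pi)$. By (8) and the Borel–Cantelli lemma, almost surely $\mathcal K$ lies beyond $M$ for all large $r$.

Next choose a grid of $J$ angles, with $J$ independent of $r$, so that rounding every $\theta_j$ to the grid changes $\nu_\theta$ by at most $\varepsilon$. Choose $\ell$ with $(2\ell-1)\varepsilon>\log J$. Then (10) remains summable after a union bound over the $J^r$ grid points. So almost surely, for large $r$, no grid point has such a tuple.

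Any set of more than $L_0=(2\Delta_\ell+1)^{\ell+1}$ integers contains a $\Delta_\ell$-independent $\ell$-tuple, because a greedy choice excludes at most $L_0$ values at each step. Hence, for every $\theta\in\mathbb R^r$, at most $L_0$ lags in $[0,M]$ satisfy $\nu_\theta(k)>h+5\varepsilon$. Every time shift of $\pm\nu_0$ is some $\nu_\theta$. Thus $\mathcal K$ satisfies the hypothesis of Lemma 5 with $L=2L_0$.

*Step 2: testing the filters.* Almost surely, Step 1 holds for all rational $\varepsilon>0$ and all $y$ in a countable dense set of continuous functions. For these $y$ and every $k$, we may also assume $\nu_0(k)\to\int\operatorname{Re}(\bar y\mathrm e^{-\mathrm ik\omega})\,d\mu$. This event does not depend on the filters.

Pass to a subsequence on which $\|q^r\|_1$ tends to its lower limit $\|q\|_1+b$. Fatou's lemma gives $b\ge0$. We have $\sum_kq^r_k\nu_0(k)=0$. For $k_1>\Delta_1$, Lemma 5 therefore yields

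$$\Big|\sum_{k<k_1}q_k^r\nu_0(k)\Big|\le(h+5\varepsilon)\sum_{k\ge k_1}|q_k^r|+2L\mathrm e^{-\varepsilon r}\max|y|\,\|q^r\|_1.$$

Let $r\to\infty$, then $k_1\to\infty$, and then $\varepsilon\to0$. By density, every continuous $y$ satisfies

$$\int\operatorname{Re}(\bar y\hat q)\,d\mu\le b\Big(R+\int\Lambda(|y|)\,d\mu\Big).\tag{11}$$

*Step 3: choosing $y$.* Fix $b'>b$ and $S>0$. Give $y$ the phase of $\hat q$, and let $|y|$ maximize $s|\hat q|/b'-\Lambda(s)$ over $s\in[0,S]$. This $y$ is continuous, since $\Lambda$ is strictly convex and $y$ vanishes where $\hat q$ does. By (11),

$$\int\max_{0\le s\le S}\big(s|\hat q|/b'-\Lambda(s)\big)\,d\mu\le R.$$

As $S\to\infty$, monotone convergence gives $\|q\|_R\le b'$. Hence $\|q\|_R\le b$. ∎

The matching construction cancels a given filter at the frequencies $\omega_j$ by means of very long lags.

**Lemma 8.** Fix $R>0$, a filter $q$ and $b>\|q\|_R$, and put $T=\lfloor\mathrm e^{Rr}\rfloor$. Almost surely, the following holds for all large $r$:

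i) Some filter $h$ supported in $(T/2,T]$ satisfies $\|h\|_1=b+O(1/r)$ and $\max_{j\le r}|\hat q(\omega_j)+\hat h(\omega_j)|=O(1/r)$.

ii) For every $\alpha\in\mathbb C^r$, some filter $h'$ supported in $(T/2,T]$ satisfies $\hat h'(\omega_j)=\alpha_j$ for $j\le r$ and $\|h'\|_1\le2\|\alpha\|_2$.

*Proof.* i) *Step 1: the weights.* Put $\eta=-\hat q/b$ and pick $b_1\in(\|q\|_R,b)$. Then $|\eta|\le b_1/b<1$ holds $\mu$-almost everywhere, and

$$I:=\int\Lambda^*(|\eta|)\,d\mu\le(b_1/b)R<R.$$

Choose a bounded $y$ that produces this $\eta$ in (7), almost everywhere. Fix $R'\in(I,R)$. The function $\delta\mapsto\int\langle F^{1+\delta}\rangle\,d\mu$ has value $1$ and derivative $I$ at zero. So we can fix $\delta>0$ with

$$\int\langle F^{1+\delta}\rangle\,d\mu<\mathrm e^{\delta R'}.\tag{12}$$

For $\chi\in\{1,\ 2+\cos\varphi,\ 2-\sin\varphi\}$, put $\chi_0(\omega)=\langle F\chi\rangle$. By (7), $\chi_0$ equals $1$, $2+\operatorname{Re}\eta$ or $2+\operatorname{Im}\eta$, respectively. The function $F_\chi=F\chi/\chi_0$ satisfies $\langle F_\chi\rangle=1$ and $0\le F_\chi\le3F$.

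*Step 2: most pairs of lags are nearly uncorrelated.* Let $U(\omega,\varphi,\varphi')$ range over the seven functions $F_\chi(\omega,\varphi)$, $F_\chi(\omega,\varphi)F_\chi(\omega,\varphi')$ and $F(\omega,\varphi)^{1+\delta}$. They are entire in the angles, with bounds uniform in $\omega$. Their Fourier coefficients in the angles therefore satisfy $U_{ss'}(\omega)=O(2^{-|s|-|s'|})$.

Let $\mathcal B$ be the set of integers $t$ such that $|\int U_{ss'}\mathrm e^{\mathrm it\omega}d\mu|>r^{-8}$ for some $U$ and some $|s|,|s'|\le r$. Since $\mu$ has a bounded density, Bessel's inequality gives $\#\mathcal B=O(r^{18})$.

Let $\mathcal P$ consist of the integers $k\in(T/2,T]$ with $sk\notin\mathcal B$ for $0<|s|\le r$. Then $\#\mathcal P\ge T/3$ for large $r$. Call $(k,l)\in\mathcal P^2$ *good* if $sk+s'l\notin\mathcal B$ whenever $0<|s|,|s'|\le r$. The fraction of pairs that are not good is $O(r^{20}/T)$. For good pairs, summing the Fourier series gives

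$$\int U(\omega,k\omega,l\omega)\,d\mu=\int U_{00}\,d\mu+O(r^{-6}).\tag{13}$$

If $U$ does not depend on $\varphi'$, then (13) holds for all $k\in\mathcal P$. The sets $\mathcal B$ and $\mathcal P$ are deterministic.

*Step 3: concentration.* Let $\Pi(k)=\prod_jF(\omega_j,k\omega_j)$, and define

$$h_k=\frac b{\#\mathcal P}\,\Pi(k)\,\mathbf 1\{\Pi(k)\le\mathrm e^{R'r}\}\quad\text{for }k\in\mathcal P,$$

with $h_k=0$ otherwise. For fixed $j$ and $\chi$, consider

$$X=\sum_k\frac{h_k\,\chi(k\omega_j)}{b\,\chi_0(\omega_j)}.$$

This is an average over $k\in\mathcal P$ of nonnegative terms, each at most $3\mathrm e^{R'r}$. Without the indicator, each term is a product of $r$ independent factors. By (13), each factor has mean $1+O(r^{-6})$. The indicator removes at most $3\mathrm e^{-\delta R'r}\,\mathbb E\,\Pi(k)^{1+\delta}$ from the mean, which is exponentially small by (12) and (13). Hence $\mathbb EX=1+O(r^{-5})$.

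For the second moment, drop the indicators on good pairs and use (13). On the remaining pairs, bound one term by $3\mathrm e^{R'r}$. This gives

$$\mathbb EX^2\le(1+O(r^{-6}))^r+O(r^{20}\mathrm e^{R'r}/T)=1+O(r^{-5}).$$

So $\mathbb E(X-1)^2=O(r^{-5})$, and $|X-1|>1/r$ has probability $O(r^{-3})$. A union bound over $j$ and $\chi$ leaves a summable $O(r^{-2})$. Almost surely, all these $X$ are eventually within $1/r$ of $1$. The three choices of $\chi$ then give $\|h\|_1=b+O(1/r)$ and $\hat h(\omega_j)=b\eta(\omega_j)+O(1/r)$.

ii) The $2r$ angles $\pm\omega_j$ fail to be $r^{-4}$-separated with probability $O(r^{-2})$. So almost surely they are separated for all large $r$. Consider the vectors $(\mathrm e^{\pm\mathrm ik\omega_j})_k$, indexed by the $T'$ integers in $(T/2,T]$. Their Gram matrix has diagonal entries $T'$ and off-diagonal entries $O(r^4)$. Its eigenvalues are therefore at least $T'/2$ for large $r$.

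The least-norm interpolant of $\alpha_j$ at $\omega_j$ and $\bar\alpha_j$ at $-\omega_j$ is real by symmetry. It satisfies $\|h'\|_1\le\sqrt{T'}\|h'\|_2\le2\|\alpha\|_2$. ∎

We can now state the main result. With $E=E^0+GQ$ and infima taken over filters, define

$$g_\infty(R)=\inf_Q\ \max_i\sum_l\big(\|E_{il}\|_1+\|E_{il}\|_R\big),\qquad\gamma_\infty(R)=\inf_{q_0=1}\big(\|q\|_1+\|q\|_R\big).$$

**Theorem 9.** Let the plant and $\mu$ be as in Section II, and let $R>0$. Then the following holds:

i) Almost surely, $g(p_r,\lfloor\mathrm e^{Rr}\rfloor)\to g_\infty(R)$ as $r\to\infty$.

ii) Almost surely, $\gamma(p_r,\lfloor\mathrm e^{Rr}\rfloor)\to\gamma_\infty(R)$ as $r\to\infty$.

iii) $|[\,C\ \ I\,]|\,\gamma_\infty(R)\le g_\infty(R)\le(1+1/a_R)\,g_0$. The first inequality is an equality if the plant is minimum phase and $CB$ is invertible.

iv) Both $\gamma_\infty(R)$ and $g_\infty(R)$ tend to infinity as $R\to0$.

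v) If $\mu$ is uniform, then $\gamma_\infty(R)=1+1/a_R$.

*Proof.* i) For the lower bound, suppose the lower limit is finite, and take controllers whose gains $\|E^r\|_1$ converge to it along a subsequence. The filters $Q^r=G^{-1}(E^r-E^0)$ are bounded in $\|\cdot\|_1$. Along a further subsequence, they converge coefficientwise to a filter $Q$. Since $G$ is a polynomial, $E^r$ converges coefficientwise to $E^0+GQ$. By Lemma 1, Lemma 7 applies to each entry. Summing over $l$ and maximizing over $i$ gives the bound $g_\infty(R)$.

For the upper bound, fix a polynomial $Q$, a rate $R'\in(0,R)$, and numbers $b_{il}>\|E_{il}\|_{R'}$. Apply Lemma 8 i) with rate $R'$ to each $E_{il}$, and collect the resulting filters in a matrix $H$. Let $G^-$ be $G^{-1}$ truncated to the lags $|k|\le r$. Then $\|GG^--I\|_1$ is exponentially small in $r$, and $G^-H$ is causal for large $r$.

The filter $E+GG^-H$ is $O(1/r)$ at every $\omega_j$, and $\hat G^{-1}$ is bounded. By Lemma 8 ii), there is an $H'$ with $\|H'\|_1=O(r^{-1/2})$ such that

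$$Q^r=Q+G^-H+H'$$

makes $E^r=E^0+GQ^r$ vanish at $\omega_1,\dots,\omega_r$. These frequencies are distinct almost surely, so the controller is offset-free. For large $r$, its order is at most $m(\mathrm e^{R'r}+r)+n\le\mathrm e^{Rr}$. Moreover,

$$\|E^r_{il}\|_1\le\|E_{il}\|_1+b_{il}+o(1).$$

Now let $b_{il}\downarrow\|E_{il}\|_{R'}$ and $R'\uparrow R$ along sequences, and let $Q$ run through a minimizing sequence. By (6), the cost is continuous in $R$ and in $Q$, so polynomials $Q$ suffice. Only countably many null sets are involved.

ii) For the lower bound, apply Lemma 7 to a coefficientwise convergent subsequence of minimizers. Their limit has $q_0=1$. For the upper bound, take a polynomial $q$ with $q_0=1$ and use $q+h+h'$ from Lemma 8.

iii) The entry $E_{il}$ has constant coefficient $[\,C\ \ I\,]_{il}$, so the first inequality follows by homogeneity. The second follows from (6). In the minimum-phase case with $CB$ invertible, $zG$ has a causal stable inverse. Then $E=q\,[\,C\ \ I\,]$ is achievable for every $q$ with $q_0=1$.

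iv) Suppose that $q^k_0=1$ and $\|q^k\|_1+\|q^k\|_{R_k}<b$ with $R_k\to0$. Since $\Lambda^*(a)\ge a^2$, we have $\int|\hat q^k|^2d\mu\le b^2R_k\to0$. A subsequence converges coefficientwise to a filter $q$ with $q_0=1$. The sequence is bounded in $\ell_2$ and $\mu$ has a bounded density, so $\hat q^k\to\hat q$ weakly in $L^2(\mu)$. Hence $\hat q$ vanishes on a set of positive Lebesgue measure. This is impossible for a nonzero function in the Hardy space $H^2$. Thus $\gamma_\infty(R)\to\infty$, and iii) gives the claim for $g_\infty$.

v) For uniform $\mu$ and $q_0=1$, we have $\int|\hat q|\,d\mu\ge\int\operatorname{Re}\hat q\,d\mu=1$. Jensen's inequality gives $\|q\|_R\ge1/a_R$. Also $\|q\|_1\ge1$, and $q=1$ attains both bounds. ∎

By i) and iv), the error tubes of linear offset-free controllers of order $\exp(o(r))$ almost surely grow without bound. By (4), so do their state tubes. For fixed compact state constraints, the tightened set is then eventually empty. By ii), iv) and Lemma 2, nonlinear control does not avoid this within $\exp(o(r))$ samples.

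These conclusions cannot hold for all models. For periodic disturbances, $p=1-z^{-n_p}$ has $\gamma(p,n_p)=2$.

### E. Robust MPC

Finally, we show that every linear offset-free controller, including those of Theorems 4 and 9, can serve as the tube controller of an MPC. We combine artificial references [23] with set-membership updates [24]. In this section, $p$ has simple roots, and the constraint sets $\mathbb X$ and $\mathbb U$ are compact and convex.

Let $\Phi$ and $E$ belong to such a controller, and write $(\Phi d)(t)=\sum_{k=0}^t\Phi_kd(t-k)$. By (3), the nominal pair $\xi_{\mathrm n}=(x_{\mathrm n},u_{\mathrm n})=(x,u)-\Phi d$ satisfies

$$x_{\mathrm n}(t+1)=Ax_{\mathrm n}(t)+Bu_{\mathrm n}(t),\qquad e=Cx_{\mathrm n}+Ed.\tag{14}$$

Let $\mathbb S$ be the closure of $\bigoplus_k\Phi_k\mathbb W$. Let $\mathbb V_t$ be the set of all $\tilde v\in\mathcal M^{n+m}$ with $d(k)-\tilde v(k)\in\mathbb W$ for $0\le k\le t$. These sets decrease, contain $v$, and are compact for $t\ge n_p$. The tightened constraints are

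$$\mathbb Y_t(k)=\{\xi:\ \xi+(\Phi\tilde v)(k)\in(\mathbb X\times\mathbb U)\ominus\mathbb S\ \text{ for all }\tilde v\in\mathbb V_t\}.$$

An artificial reference $\xi_{\mathrm a}=(x_{\mathrm a},u_{\mathrm a})$ is an undisturbed plant trajectory with components in $\mathcal M$. Its cost $V(\xi_{\mathrm a})$ is the time average of $\|Cx_{\mathrm a}(k)\|_2^2$. This quadratic form is positive definite, because $G$ is invertible on the unit circle.

Fix $\sigma>0$. Let $\mathcal Z_t$ be the set of references with $\xi_{\mathrm a}(k)+\sigma\mathbb W\subseteq\mathbb Y_t(k)$ for all $k\ge t$. The sets $\mathbb Y_t(k)$ and $\mathcal Z_t$ are closed, convex and increasing in $t$. The optimal reachable reference $\xi^{\mathrm d}=(x^{\mathrm d},u^{\mathrm d})$ is the minimizer of $V$ over the closure of $\bigcup_t\mathcal Z_t$.

With horizon $N_h\ge n$ and $\xi_k=(x_k,u_k)$, the MPC solves the convex program

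$$\begin{aligned}
J_t=\min\ &\sum_{k=t}^{t+N_h-1}\|\xi_k-\xi_{\mathrm a}(k)\|_2^2+V(\xi_{\mathrm a})\\
\text{s.t. }&x_{k+1}=Ax_k+Bu_k,\quad\xi_k\in\mathbb Y_t(k)\quad(t\le k<t+N_h),\\
&x_t=x_{\mathrm n}(t),\quad x_{t+N_h}=x_{\mathrm a}(t+N_h),\quad\xi_{\mathrm a}\in\mathcal Z_t,
\end{aligned}\tag{15}$$

and applies $u(t)=u_t^*+(\Phi_ud)(t)$. As in [1], the reference set is defined by conditions at all future times. We make no claim about the cost of solving (15).

**Theorem 10.** Under the assumptions of this section, suppose (15) is feasible at some $t_0\ge n_p$ and the MPC is applied from then on. For every admissible $(v,w)$, the following holds:

i) Problem (15) is feasible for all $t\ge t_0$.

ii) $x(t)\in\mathbb X$ and $u(t)\in\mathbb U$ for all $t\ge t_0$.

iii) $\limsup_t|e(t)-Cx^{\mathrm d}(t)|\le\|E\|_1$. If $(pw)(t)\to0$, then $e(t)-Cx^{\mathrm d}(t)\to0$.

iv) Let $\xi^v$ be the steady-state trajectory with zero error for $d=v$. If $\xi^v(k)+(\|\Phi\|_1+\sigma+c)\mathbb W\subseteq\mathbb X\times\mathbb U$ for all $k$, then $\xi^{\mathrm d}=0$.

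*Proof.* i) Let $\xi_{\mathrm a}^t$ be the optimal reference at time $t$. Shift the optimal trajectory and extend it by $\xi_{\mathrm a}^t$. This candidate is feasible at time $t+1$, because (14) is exact and the constraint sets increase. It also gives $J_{t+1}\le J_t-\delta_t^2$, where $\delta_t=\|\xi_{\mathrm n}(t)-\xi_{\mathrm a}^t(t)\|_2$.

ii) This follows from $\xi_{\mathrm n}(t)\in\mathbb Y_t(t)$, $v\in\mathbb V_t$ and $(\Phi w)(t)\in\mathbb S$.

iii) By i), $J_t$ decreases to some $J_\infty$, $\delta_t\to0$, and the references $\xi_{\mathrm a}^t$ are uniformly bounded. Fix $\xi'\in\bigcup_t\mathcal Z_t$ and a small $s>0$. For large $t$, the reference $(1-s)\xi_{\mathrm a}^t+s\xi'$ lies in $\mathcal Z_t$. The deadbeat gain $K$ steers $x_{\mathrm n}(t)$ onto it in $n$ steps with deviation $O(\delta_t+s)$. This deviation is below $\sigma$ for small $s$ and large $t$, so the trajectory is feasible. Convexity of $V$ gives

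$$J_t\le O((\delta_t+s)^2)+(1-s)J_t+sV(\xi').$$

Let $t\to\infty$, divide by $s$, and let $s\to0$. We obtain $J_\infty\le V(\xi')$, and hence $J_\infty\le V(\xi^{\mathrm d})$. Since $V(\xi_{\mathrm a}^t)\le J_t$, strong convexity yields $\xi_{\mathrm a}^t\to\xi^{\mathrm d}$.

By (14) and $Ev\to0$, it follows that $e-Cx^{\mathrm d}-Ew\to0$. This proves the first claim. The second follows because $E/p$ is a stable filter.

iv) Let $\Psi$ be the two-sided filter obtained from $\Phi$ by putting $Q=Y$ in (3). It depends only on the plant, and $\xi^v=\Psi v$. The entries of $Q-Y$ annihilate $\mathcal M$. Therefore $\Phi\tilde v-\Psi\tilde v\to0$, uniformly over $\tilde v\in\mathbb V_{t_0}$.

Every $\tilde v\in\bigcap_t\mathbb V_t$ satisfies $|\tilde v(k)-v(k)|\le2$ for $k\ge0$, and by almost periodicity for all $k\in\mathbb Z$. By compactness, $\sup_k|\tilde v(k)-v(k)|\le3$ on $\mathbb V_t$ for large $t$. Thus

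$$|(\Phi\tilde v)(k)-\xi^v(k)|\le c:=3\|\Psi\|_1+1$$

for large $t$, all $k\ge t$ and all $\tilde v\in\mathbb V_t$. Since $\mathbb S\subseteq\|\Phi\|_1\mathbb W$, we get $0\in\mathcal Z_t$, and so $\xi^{\mathrm d}=0$. ∎

With the controller of Theorem 4 i), the margin required in iv) is $\sigma+O(\sqrt{n_p})$. With Theorem 4 ii) and $s=n_p$, it is bounded independently of the model. One tuning gives both claims in iii), whereas [1] proves its two convergence statements for different cost weights.

## IV. Example

Consider the scalar plant $A=0$, $B=C=1$. Here $g_0=2$, and $E=q\,[\,1\ \ 1\,]$ is achievable for every $q$ with $q_0=1$.

First take one sinusoid of frequency $\omega$. The signal $\sin(\omega(k+\frac12))/\sin(\omega/2)$ has modulus one at two consecutive times and later reaches at least $\cot(\omega/2)$. The construction of [1] therefore computes its RPI-set for a set containing $(1+\cot(\omega/2))\mathbb W$. For $\omega=0.02$, its state tube has half-width above $100$.

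The choice $q=f$ from Lemma 3 gives $\Phi_x=[\,f\ \ f-1\,]$ and $\|\Phi_x\|_1<4.8$ for every $\omega$. Problem (15) also accounts for the uncertainty in $v$. That uncertainty can be large at first, but it is asymptotically contained in $2\mathbb W$.

Now take $r$ uniformly distributed frequencies. Theorem 9 gives $g_\infty(R)=(1+1/a_R)\,g_0$. For any $\tau>2$, the least order that achieves an error tube $\tau g_0$ is therefore, almost surely,

$$\exp\Big(r\,\Lambda^*\Big(\frac1{\tau-1}\Big)+o(r)\Big).$$

By Lemma 2, an arbitrary causal controller needs at least this many samples, up to the $o(r)$ term, before it can guarantee that error.

| Tube relative to $g_0$ | 2.5 | 3 | 5 |
|---|---|---|---|
| Exponent per sinusoid | 0.51 | 0.27 | 0.06 |

The internal model itself has only $2r$ states.

## V. Conclusion

We determined the asymptotic trade-off between tube size and order for linear offset-free control of many random sinusoids. The result covers square, controllable plants with measured state and no zeros on the unit circle. A bounded tube requires exponential order, and any causal controller requires exponentially many samples. At the order suggested by the internal model principle, the worst-case tube grows like $\sqrt{n_p}$ up to a logarithm. For simple roots, these tubes can be used in an MPC with recursive feasibility, constraint satisfaction and convergence. The lower bounds are informative only when there are many frequencies. The exact worst-case exponent over all models, and the optimal nonlinear performance for general plants, are not determined here.
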